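# A short proof of the convergence rates for smoothing splines in varying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the mean squared error bounds of Eggermont, Eubank and LaRiccia for smoothing splines in time-varying coefficient models from one elementary sampling inequality. The proof also weakens their condition $nh_j^2/\log n\to\infty$ to $nh_j/\log n\to\infty$. The bounds hold conditionally on the predictors, almost surely. We show that the unconditional risk can be infinite under the original assumptions, and that for identically distributed predictors it obeys the same bounds whenever it is finite.

*MSC:* 62G08, 62G20

*Keywords:* Time-varying coefficient model; Spline smoothing; Convergence rates; Sampling inequality

## 1. Introduction

The varying coefficient models of Hastie and Tibshirani (1993) are linear regressions whose coefficients depend on further covariates. When the only such covariate is time, the observations are

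$$Y_i=X_i\beta(t_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

with random predictors $X_i\in\mathbb R^{1\times p}$, time points $t_i\in[0,1]$ and a smooth function $\beta:[0,1]\to\mathbb R^p$. Following Hoover et al. (1998), one estimates $\beta$ by the minimizer $b^{nh}$ of

$$\frac1n\sum_{i=1}^n|X_ib(t_i)-Y_i|^2+\sum_{j=1}^ph_j^{2m}\|b_j^{(m)}\|^2.\tag{1.2}$$

The main theorem of Eggermont, Eubank and LaRiccia (2010), henceforth EEL, states that the mean integrated squared error is of order $\sum_j\{h_j^{2m}+(nh_j)^{-1}\}$. Under extra smoothness and natural boundary conditions, $h_j^{4m}$ replaces $h_j^{2m}$.

The difficulty is to bound $n^{-1}\sum_i|X_if(t_i)|^2$ from below for all smooth $f$ at once. EEL compare this sum with its mean. To control the difference, they use reproducing kernels at the intermediate scales $(h_jh_k)^{1/2}$, a multiplication inequality between Sobolev norms of different scales, and concentration for the norm of a Hilbert space valued sum.

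Here we use concentration only for *constant* $f$, on each of a number of short intervals. This is a statement about $p\times p$ matrices, and the scalar Hoeffding inequality suffices. Applying it to the constant $f(t)$ shows that the quadratic part of (1.2) controls both the $L^2$ norm and the supremum norm of $f$. The bias and variance bounds then take a few lines each. The three tools listed above are not needed, and smaller smoothing parameters are allowed.

The meaning of the expectation in the theorem needs care. In the proof of their Lemma 3, EEL use an almost sure bound on the predictors, their (5.2), inside an expectation. This is justified for the expectation given the predictors. For the unconditional expectation the theorem is false without a further assumption, as an example in Section 2 shows. We prove both parts of the theorem in the conditional form with no added assumption. Separately, we prove the unconditional form under a condition that is necessary when the predictors are identically distributed.

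Several ingredients are known. Sampling inequalities have long been used for smoothing splines, see Ragozin (1983) and Utreras (1988); for general versions, including the supremum norm, see Arcangéli et al. (2007). The argument closest to ours is that of Zhang et al. (2021, Lemmas 3.3 and 3.6). They prove the $L^2$ half of our Lemma 1 for $p=1$, $X_i=1$ and $m=2$, by the same subdivision and absorption. Bounding the variance through the norm of a reproducing kernel is the idea of Eggermont and LaRiccia (2006) and EEL, although we use the empirical inner product, as is common in ridge regression. The integration by parts for the improved bias is taken from EEL. The role of small-ball conditions in making the risk finite is known for linear least squares, see Mourtada (2022). What we add is the reduction to constant vectors and the use of one inequality for both bias and variance.

Related results have been reached with heavier tools. For scalar regression with random design, Eggermont and LaRiccia (2006, Theorem 4) bound the quadratic form from below, for smoothing parameters down to order $\log n/n$, using uniform limit theorems for kernel density estimators. Lee et al. (2012, Corollary 1) obtain rates in probability for varying coefficient models by entropy methods, assuming subexponential noise. Huang and Su (2021) treat penalized splines through spline approximation and the eigenvalues of the penalty.

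Section 2 states the results, and Section 3 writes down the bias and the variance. In Section 4 the main theorem is deduced from the sampling inequality, which is proved in Section 5. Section 6 concerns the unconditional risk and is not used in the proof of the main theorem.

## 2. The problem, assumptions and main result

We write $|\cdot|$ for the Euclidean norm, $\|f\|^2=\int_0^1|f|^2$ and $\|f\|_\infty=\sup_t|f(t)|$. The integers $m,p\ge1$ are fixed. The minimization in (1.2) is over $W=(W^{m,2}(0,1))^p$, and $\beta\in W$. The data and the $h_j$ may depend on $n$.

The assumptions on (1.1) are those of EEL. The noise is independent of the predictors, and

$$\mathbb E[\varepsilon_i]=0,\qquad \mathbb E[\varepsilon_i^2]=\sigma^2,\qquad \mathbb E[\varepsilon_i\varepsilon_k]=0\quad(i\ne k).\tag{2.1}$$

The predictors $X_1,\dots,X_n$ are independent, and for some positive constants $B$ and $\rho$,

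$$|X_i|\le B,\qquad \mathbb E[|X_ia|^2]\ge\rho|a|^2\quad\text{for all }a\in\mathbb R^p.\tag{2.2}$$

The time points are deterministic and super-quasi-uniform: for some positive constants $c_1,c_2$ and all absolutely continuous $g\ge0$,

$$\frac1n\sum_{i=1}^ng(t_i)\ge c_1\int_0^1g-\frac{c_2}{n}\int_0^1|g'|.\tag{2.3}$$

(EEL state this without the sign restriction.) The smoothing parameters are deterministic, and we require only

$$0<h_j\le1,\qquad n\lambda/\log n\to\infty,\qquad\text{where }\lambda=\min_jh_j.\tag{2.4}$$

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or the $h_j$. The mean integrated squared error given the predictors is

$$R_n=\mathbb E\big[\,\|b^{nh}-\beta\|^2\;\big|\;X_1,\dots,X_n\big].$$

**Theorem 1** (Convergence rates). *Assume (2.1)–(2.4). There are events $G_n$, determined by the predictors, with $\mathbb P[G_n^c]=\mathcal O(n^{-\nu})$ for every $\nu>0$, on which (1.2) has a unique minimizer and the following bounds hold.*

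(a) *For every $\beta\in W$,*

$$R_n\le C\sum_{j=1}^p\big\{h_j^{2m}\|\beta_j^{(m)}\|^2+\sigma^2(nh_j)^{-1}\big\}.$$

(b) *If $\beta\in(W^{2m,2}(0,1))^p$ and $\beta^{(k)}(0)=\beta^{(k)}(1)=0$ for $m\le k\le2m-1$, then*

$$R_n\le C\sum_{j=1}^p\big\{h_j^{4m}\|\beta_j^{(2m)}\|^2+\sigma^2(nh_j)^{-1}\big\}.$$

*The constant $C$ depends only on $m,p,B,\rho$ and $c_1$.*

By Borel–Cantelli, almost surely these bounds hold for all large $n$. Taking $h_j\asymp n^{-1/(2m+1)}$ in (a) gives the rate $n^{-2m/(2m+1)}$, and taking $h_j\asymp n^{-1/(4m+1)}$ in (b) gives $n^{-4m/(4m+1)}$.

To average over the predictors as well, one must consider the functions that the penalty does not see. Let $\Pi$ be the space of $\mathbb R^p$-valued polynomials of degree less than $m$, and define $\mu_n\ge0$ by

$$\mu_n^2=\min\Big\{\sum_{i=1}^n|X_i\pi(t_i)|^2:\ \pi\in\Pi,\ \|\pi\|=1\Big\}.$$

The condition $\mu_n>0$ is the rank condition (1.5) of EEL. If it fails, (1.2) does not determine the estimator, and we put $R_n=\infty$. We say that the *small-ball condition* holds if, for some $K,\alpha>0$ and all $i$ and $n$,

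$$\mathbb P[|X_ia|\le s]\le Ks^\alpha\qquad\text{whenever }|a|=1,\ s>0.\tag{2.5}$$

Bounded predictors with uniformly bounded densities satisfy it, with or without an added intercept.

**Theorem 2** (Unconditional risk). *Assume (2.1)–(2.4).*

(a) *Suppose that (2.5) holds or, more generally, that $\mathbb E[\mu_n^{-q}]$ grows at most polynomially in $n$ for some $q>2$. Then*

$$\mathbb E\big[\|b^{nh}-\beta\|^2\big]=\mathcal O\Big(\sum_{j=1}^p\{h_j^{2m}+(nh_j)^{-1}\}\Big),$$

*with $h_j^{4m}$ in place of $h_j^{2m}$ under the conditions of Theorem 1(b).*

(b) *Let $\sigma>0$. Then $\mathbb E[R_n]\ge\sigma^2\mathbb E[\mu_n^{-2}]$. If the law of $X_i$ depends on neither $i$ nor $n$, and $\mathbb E[R_n]<\infty$ for a single $n$, then (2.5) holds.*

**Example.** Take $p=1$, $\sigma>0$, $t_i=(i-\frac12)/n$ and $X_i=\exp(-1/U_i)$, where the $U_i$ are independent and uniform on $(0,1)$. The assumptions of EEL hold, and the estimator is unique for $n\ge m$. However, $\mathbb P[X_i\le s]=1/\log(1/s)$ for $0<s\le1/e$, so (2.5) fails. By Theorem 2(b), the unconditional risk is infinite for every $n\ge m$.

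## 3. The setting

We fix the predictors and use the inner product supplied by (1.2) itself,

$$\langle f,g\rangle_*=\frac1n\sum_{i=1}^n(X_if(t_i))(X_ig(t_i))+J(f,g),\qquad J(f,g)=\sum_{j=1}^ph_j^{2m}\int_0^1f_j^{(m)}g_j^{(m)}.$$

Write $\|f\|_*^2=\langle f,f\rangle_*$, and suppose that for some finite $D$,

$$\|f\|\le D\|f\|_*\qquad\text{for all }f\in W.\tag{3.1}$$

Since point evaluations are continuous on $W$, the norm $\|\cdot\|_*$ is then equivalent, for fixed $n$ and $h$, to the Sobolev norm $(\|f\|^2+\|f^{(m)}\|^2)^{1/2}$. The Riesz representation theorem gives $k_i\in W$ with

$$\langle k_i,f\rangle_*=X_if(t_i)\qquad\text{for all }f\in W.\tag{3.2}$$

Up to a term not involving $b$, the criterion (1.2) equals $\|b-n^{-1}\sum_iY_ik_i\|_*^2$. Its unique minimizer is therefore $b^{nh}=n^{-1}\sum_iY_ik_i$, and

$$b^{nh}-\beta=\frac1n\sum_{i=1}^n\varepsilon_ik_i-u,\qquad\text{where } u=\beta-\frac1n\sum_{i=1}^n(X_i\beta(t_i))\,k_i.$$

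By (3.2), $\langle u,f\rangle_*=J(\beta,f)$ for all $f\in W$. Taking $f=u$ and using Cauchy–Schwarz, we get

$$\|u\|_*^2=J(\beta,u),\qquad\text{and hence}\qquad\|u\|_*^2\le J(\beta,\beta).\tag{3.3}$$

Neither $u$ nor the $k_i$ depend on the noise, so (2.1) gives

$$R_n=\|u\|^2+\frac{\sigma^2}{n^2}\sum_{i=1}^n\|k_i\|^2.\tag{3.4}$$

## 4. The proof of Theorem 1

Both terms of (3.4) are controlled by the following lemma, which is proved in the next section.

**Lemma 1** (Sampling inequality). *Assume (2.2)–(2.4). There are a constant $C_0=C_0(m,p,B,\rho,c_1)$ and events $G_n$, determined by the predictors, with $\mathbb P[G_n^c]=\mathcal O(n^{-\nu})$ for every $\nu>0$, such that on $G_n$,*

$$\|f\|^2+\lambda\|f\|_\infty^2\le C_0\|f\|_*^2\qquad\text{for all }f\in W.$$

**Proof of Theorem 1.** On $G_n$, condition (3.1) holds, so the estimator is unique and (3.4) applies. By (3.2) and the lemma,

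$$\|k_i\|_*^2=X_ik_i(t_i)\le B\|k_i\|_\infty\le B(C_0/\lambda)^{1/2}\|k_i\|_*.$$

Thus $\|k_i\|^2\le C_0\|k_i\|_*^2\le C_0^2B^2/\lambda$. The variance term in (3.4) is then at most

$$C_0^2B^2\sigma^2(n\lambda)^{-1}\le C_0^2B^2\sigma^2\sum_{j=1}^p(nh_j)^{-1}.$$

For the bias, the lemma and (3.3) give $\|u\|^2\le C_0J(\beta,\beta)$. This proves (a).

Under the conditions of (b), integrate by parts $m$ times in $J(\beta,u)$. The boundary terms vanish, so

$$\|u\|^2\le C_0J(\beta,u)=(-1)^mC_0\sum_{j=1}^ph_j^{2m}\int_0^1\beta_j^{(2m)}u_j\le C_0\Big(\sum_{j=1}^ph_j^{4m}\|\beta_j^{(2m)}\|^2\Big)^{1/2}\|u\|.$$

Hence $\|u\|^2\le C_0^2\sum_jh_j^{4m}\|\beta_j^{(2m)}\|^2$, which proves (b). $\square$

## 5. The sampling inequality

We use two textbook facts. The first is the inequality of Hoeffding (1963): the average of $k$ independent variables with values in $[-b,b]$ differs from its mean by more than $x$ with probability at most $2\exp(-kx^2/(2b^2))$.

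The second is the interpolation inequality

$$\lambda^2\|f'\|^2\le\kappa\,\{\|f\|^2+J(f,f)\},\qquad f\in W,\tag{5.1}$$

with $\kappa=\kappa(m,p)$. For completeness, we recall its proof. Taylor's formula at $0$ gives

$$f=\pi+r,\qquad\pi\in\Pi,\qquad\|r\|_\infty\le\|f^{(m)}\|,\qquad\|r'\|\le\|f^{(m)}\|.\tag{5.2}$$

Since $\Pi$ has finite dimension, $\|\pi'\|\le C\|\pi\|$, and so $\|f'\|^2\le C\{\|f\|^2+\|f^{(m)}\|^2\}$. Rescale this to intervals of length $1/\lceil1/\lambda\rceil\in[\lambda/2,\lambda]$ and add. This gives (5.1), because $\lambda^{2m}\|f^{(m)}\|^2\le J(f,f)$.

**Proof of Lemma 1.** Let $A=(8B^2\kappa/\rho)^{1/2}$. Divide $[0,1]$ into $N=\lceil A/\lambda\rceil$ open cells of length $\ell=1/N$, so that $\lambda/(A+1)\le\ell\le\lambda/A$.

*Counting.* For any open interval $I\subset[0,1]$, let $n_I$ be the number of indices $i$ with $t_i\in I$. Applying (2.3) to the tent function of height one on $I$ gives

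$$n_I\ge\tfrac12c_1n|I|-2c_2.\tag{5.3}$$

For all large $n$, every cell therefore has $n_I\ge c_1n\ell/4$, and in particular $N\le n$. For the finitely many other $n$, put $G_n=\emptyset$.

*Constant vectors.* Let $G_n$ be the event that

$$\frac\rho2|a|^2\le\frac1{n_I}\sum_{t_i\in I}|X_ia|^2\qquad\text{for all cells }I\text{ and all }a\in\mathbb R^p.\tag{5.4}$$

By (2.2), this holds as soon as every entry of each matrix $n_I^{-1}\sum_{t_i\in I}X_i^TX_i$ is within $\rho/(2p)$ of its mean. Hoeffding's inequality gives $\mathbb P[G_n^c]\le2p^2n\,e^{-cn\lambda}$. By (2.4), this decays faster than any power of $n$.

*Functions.* Assume (5.4). Let $f\in W$, let $t$ lie in a cell $I$, and take $a=f(t)$. Since $|f(t)-f(t_i)|^2\le\ell\int_I|f'|^2$ for $t_i\in I$,

$$\frac\rho2|f(t)|^2\le\frac2{n_I}\sum_{t_i\in I}|X_if(t_i)|^2+2B^2\ell\int_I|f'|^2.$$

Take the supremum over $t\in I$, multiply by $2\ell/\rho$ and add over the cells. For the upper Riemann sum $M=\ell\sum_I\sup_I|f|^2$, this yields

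$$M\le\frac{16}{c_1\rho}\,\|f\|_*^2+\frac{4B^2}{\rho}\,\ell^2\|f'\|^2.$$

Clearly $\|f\|^2\le M$ and $\ell\|f\|_\infty^2\le M$. By (5.1) and the choice of $A$, the last term above is at most

$$\tfrac12\{\|f\|^2+J(f,f)\}\le\tfrac12M+\tfrac12\|f\|_*^2.$$

Therefore $M\le\{1+32/(c_1\rho)\}\|f\|_*^2$. As $\|f\|^2+\lambda\|f\|_\infty^2\le(A+2)M$, the lemma is proved. $\square$

Theorem 1 is now fully established.

## 6. Averaging over the predictors

Because $G_n^c$ is so unlikely, a crude bound on the risk suffices there.

**Lemma 2.** *If $\mu_n>0$, then (1.2) has a unique minimizer and*

$$\sigma^2\mu_n^{-2}\le R_n\le(1+2B)^2\,n\lambda^{-2m}\{\sigma^2+J(\beta,\beta)\}\,\mu_n^{-2}.$$

**Proof.** Write $f=\pi+r$ as in (5.2), so that $\|r\|_\infty\le\lambda^{-m}\|f\|_*$. Then

$$\mu_n\|\pi\|\le\Big(\sum_i|X_i\pi(t_i)|^2\Big)^{1/2}\le\sqrt n\,\{\|f\|_*+B\|r\|_\infty\}.$$

Taking a constant polynomial in the definition of $\mu_n$ shows that $\mu_n\le B\sqrt n$. Hence (3.1) holds with $D=(1+2B)\sqrt n\,\lambda^{-m}/\mu_n$, and Section 3 applies. Since $\|k_i\|_*^2=X_ik_i(t_i)\le\sqrt n\,\|k_i\|_*$, we have $\|k_i\|_*^2\le n$. The upper bound now follows from (3.3) and (3.4).

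For the lower bound, let $\pi$ attain the minimum defining $\mu_n$. Since $J(\pi,\cdot)=0$, (3.2) gives $\pi=n^{-1}\sum_i(X_i\pi(t_i))\,k_i$. By Cauchy–Schwarz,

$$1=\|\pi\|^2\le\mu_n^2\,n^{-2}\sum_i\|k_i\|^2,$$

and (3.4) gives $R_n\ge\sigma^2\mu_n^{-2}$. $\square$

**Proof of Theorem 2.** (a) Assume first the moment condition. For large $n$ we have $\lambda\ge1/n$, so Lemma 2 and Hölder's inequality give

$$\mathbb E[R_n\mathbf 1_{G_n^c}]\le Cn^{2m+1}\,\mathbb E[\mu_n^{-q}]^{2/q}\;\mathbb P[G_n^c]^{1-2/q}=o(1/n).$$

On $G_n$, Theorem 1 applies, and both bounds follow.

It remains to show that (2.5) implies the moment condition. Fix an integer $L$ with $\alpha(L-m+1)\ge mp+5$. By (5.3), for large $n$ we can choose $L$ time points at mutual distances at least $1/(2L)$. Let $\pi\in\Pi$ with $\|\pi\|=1$. By Lagrange's interpolation formula, among any $m$ of these points there is one with

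$$|\pi(t_i)|\ge\gamma:=m^{-1}(2L)^{1-m}.$$

So this inequality holds at $L-m+1$ or more of the chosen points. By independence and (2.5), for every $x>0$,

$$\mathbb P\big[\max_i|X_i\pi(t_i)|\le x\big]\le\{K(x/\gamma)^\alpha\}^{L-m+1}.\tag{6.1}$$

Let $0<s\le1$. By the usual comparison of volumes, the unit sphere of $\Pi$ has an $s$-net with at most $(3/s)^{mp}$ elements. If $\mu_n\le s$, then some $\pi$ in the net satisfies $\max_i|X_i\pi(t_i)|\le Cs$, because $\|\cdot\|_\infty\le C\|\cdot\|$ on $\Pi$. A union bound and (6.1) give $\mathbb P[\mu_n\le s]\le Cs^5$. Hence $\mathbb E[\mu_n^{-4}]=\mathcal O(1)$.

(b) The first claim follows from Lemma 2. For a unit vector $a$ we have $\mu_n^2\le\sum_i|X_ia|^2$. So, for identically distributed predictors, Markov's inequality gives

$$\mathbb P[|X_1a|\le s]^n\le\mathbb P[\mu_n^2\le ns^2]\le ns^2\,\mathbb E[\mu_n^{-2}]\le ns^2\sigma^{-2}\,\mathbb E[R_n].$$

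If $\mathbb E[R_n]$ is finite for $n=n_0$, this is (2.5) with $\alpha=2/n_0$. $\square$

Finally, the familiar device of truncation removes the need for any extra assumption, and so also covers discrete predictors. Let $\tilde b$ be the $L^2$ projection of any measurably chosen minimizer of (1.2) onto the ball $\{\|b\|\le n\}$. Once $n\ge\|\beta\|$, the projection does not increase the error, and the error is at most $2n$. Thus

$$\mathbb E\big[\|\tilde b-\beta\|^2\big]\le\mathbb E[R_n\mathbf 1_{G_n}]+4n^2\,\mathbb P[G_n^c],$$

and $\tilde b$ satisfies both bounds of Theorem 2(a) under (2.1)–(2.4) alone.
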